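# The Best Convergence Factor of Sequential Linear Extrapolation for Feedback Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The article determines how much the sequential linear extrapolation of Umnov and Umnov can gain from the choice of the feedback function $\tau\Psi(s)$. We consider smooth convex programs that satisfy the linear independence and strong second-order conditions and have no optimal variable or multiplier equal to the zero of $\Psi$. Strict complementarity is not assumed. On this class, every feedback function that gives a well-defined, locally convergent procedure has a worst-case linear convergence factor of at least $\sqrt2-1$. An explicit function attains this value, whereas the function in Umnov and Umnov's computations gives $1/2$. For $\Psi(s)=s-s^{-p}$, the procedure is well defined and locally convergent on the whole class if $p>1/\sqrt2$, and is not if $0<p<1/\sqrt2$.

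**Keywords:** convex programming. Feedback functions. Saddle trajectory. Sequential linear extrapolation. Convergence factor. Lower bound.

## 1. Introduction

This article studies the speed of the method of feedback functions [1, 2] on problems

$$F(x)\to\max,\qquad f_i(x)\le 0\quad\forall i=\overline{1,m},\qquad x_j\ge0\quad\forall j=\overline{1,n},\tag{1.1}$$

where

- $m\ge 0$, and $-F$ and $f_i$ are convex on $E^n$ with locally Lipschitz second derivatives;
- there is a Karush–Kuhn–Tucker (KKT) point at which the gradients of the active constraints, including the sign constraints, are linearly independent;
- at this point the Hessian in $x$ of the Lagrange function is negative definite on the subspace orthogonal to the gradients of the constraints with positive multipliers.

Building on extrapolation for penalty methods [3, 4], Umnov and Umnov [1] proposed to start on a saddle trajectory and to extrapolate linearly, again and again, to a zero value of its parameters. The procedure depends on a freely chosen function $\Psi$. They assert local convergence without giving a rate, and observe very fast convergence on a strictly complementary example with $\Psi(s)=(s-1/s)/2$.

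For that function the procedure is close to Newton's method for the complementary slackness equations. Without strict complementarity, Newton steps of this kind are known to converge only linearly, typically with factor $1/2$. See [5, 6] for interior-point methods and [7, 8, 9] for singular equations. Faster convergence has been obtained by changing the step [8, 10]. We keep the step of [1] and optimize over all $\Psi$.

Let $\rho(\Psi)$ be the worst convergence factor over problems (1.1) in which no optimal variable or multiplier equals the zero of $\Psi$. It is infinite if local convergence fails on one of them. The main result is

$$\min_\Psi\rho(\Psi)=\sqrt2-1,\qquad\text{attained by}\quad\Psi_*(s)=s-s^{-1/\sqrt2}\ln^2\Big(1+\frac1s\Big).\tag{1.2}$$

Section 2 describes the procedure. Section 3 proves the lower bound for every function admitted in Section 3 of [1], including oscillating ones. Section 4 shows that the bound is attained and that $1/\sqrt2$ is a threshold for convergence itself.

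## 2. Sequential linear extrapolation and its convergence factor

As in [1], a feedback function is $Q(\tau,s)=\tau\Psi(s)$, where

1°. $\Psi$ is continuously differentiable and strictly increasing on $(0,+\infty)$;

2°. $\Psi(+0)=-\infty$ and $\Psi(+\infty)=+\infty$.

Let $\omega$ be the zero of $\Psi$. Put

$$z=(x,\lambda),\qquad T(z)=\Big(-\nabla F(x)+\sum_i\lambda_i\nabla f_i(x),\ -f(x)\Big).$$

The map $T$ is monotone on the non-negative orthant, and the KKT conditions read $\min(z_j,T_j(z))=0$ for all $j$. The *saddle trajectory* $\bar z(\tau)>0$ is defined by

$$T_j(z)+\tau\Psi(z_j)=0\qquad\forall j=\overline{1,n+m}.\tag{2.1}$$

For $\tau>0$ this system has at most one solution, by strict monotonicity. To find one, solve the variational inequality for $T+\tau\Psi$ on the cube $[\varepsilon,1/\varepsilon]^{n+m}$. Comparison with $e=(\omega,\dots,\omega)$ gives $\tau\sum_j\Psi(z_j)(z_j-\omega)\le\langle T(e),e-z\rangle$. Thus $z$ and $T(z)$ are bounded independently of $\varepsilon$. By 2°, $z$ is interior to the cube for small $\varepsilon$, and so solves (2.1).

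The procedure starts at $z^0=\bar z(\tau)$. At the current point $z$ it selects the parameters $\tau_j=-T_j(z)/\Psi(z_j)$, so that $z$ solves (2.1) with a separate parameter in each equation. It then applies the first-order Taylor formula in the vector $(\tau_j)$ to move all the parameters to zero. The new point is $z+\Delta$, where

$$\nabla T_j(z)\cdot\Delta+\frac{p(z_j)T_j(z)}{z_j}\,\Delta_j=-T_j(z),\qquad p(s)=-\frac{s\Psi'(s)}{\Psi(s)}.\tag{2.2}$$

This is Newton's step for the equations $T_j(z)/\Psi(z_j)=0$. We call $p$ the *exponent* of $\Psi$. Where $p(z_j)\ne0$, equation (2.2) is equivalent to

$$\sigma(z_j)\big(T_j+\nabla T_j\cdot\Delta\big)+T_j\Delta_j=0,\qquad\sigma(s)=s/p(s).\tag{2.3}$$

The following remarks complete the description.

1. Equation (2.2) is our reading of formulas (4.3)–(4.5) of [1], and it is consistent with the computations there. For example, (2.3) and the tabulated $\lambda_1$ and $f_1$ reproduce the entry $4.437\cdot10^{-9}$ of Table 4 in [1].
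2. A step may produce negative coordinates. One can extend $\Psi$ as an odd function, as in the tables of [1], so that $p$ is even. Alternatively, one can take absolute values after each step, in the spirit of Section 5 of [1]. All our results hold for both conventions.
3. If $z_j=0$, we use (2.3) with $\sigma(0)=0$.
4. The step is undefined if its matrix is singular, or if some $|z_j|=\omega$, since then $\tau_j$ cannot be determined.

We call a problem *regular* if it satisfies the conditions listed under (1.1) and its KKT point $z^*$ has no coordinate equal to $\omega$.

The procedure *converges locally* on a problem if, for every sufficiently small $\tau$, all steps are defined and $z^k\to z^*$. Its *factor* on the problem is then

$$\limsup_{\tau\to+0}\ \limsup_{k\to\infty}\|z^k-z^*\|^{1/k}.$$

Otherwise the factor is $+\infty$. We write $\rho(\Psi)$ for the supremum of the factors over all regular problems. The norm is the maximum norm.

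On $(0,\omega)$ put

$$h=-\frac1\Psi,\qquad q=\frac p{1+p},\qquad G(s)=s\,\Big|1-\frac1{p(s)}\Big|.$$

The function $h$ increases from $0$ to $+\infty$, and $p=d\ln h/d\ln s\ge0$. Define $t(\tau)$ by $t\,h(t)=\tau$. Then

$$\frac{d\ln t}{d\ln\tau}=1-q(t).\tag{2.4}$$

Two regular problems with $n=1$ and $m=0$ will be used throughout.

**Problem 1.** *Maximize $-x$ for $x\ge0$.* Here $T=1$, $h(\bar x)=\tau$, and a step takes $|x|$ to $G(|x|)$.

**Problem 2.** *Maximize $-x^2/2$ for $x\ge0$.* Here $T=x$, $\bar x=t(\tau)$, and a step takes $x$ to $q(x)x$.

In both problems every small $x>0$ is a starting point.

**Lemma 2.1.** *If the procedure converges locally on Problem 1, then $p>1/2$ on some interval $(0,s_0]$.*

**Proof.** Let $I_0=(0,s_0]$, $s_0<\omega$, consist of starting points from which the procedure converges. A point with $p=1/2$ is a fixed point of $G$, so there is none in $I_0$. Suppose that $p<1/2$ on $I_0$.

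Since $h\to+\infty$ at $\omega$, there is a first point $s_1<\omega$ with $p(s_1)=1/2$. Since $h(+0)=0$, the integral of $p(s)/s$ diverges at zero. Hence $\liminf_{s\to0}G(s)\le\liminf_{s\to0}s/p(s)=0$.

Put $I_{k+1}=G(I_k)$. If $I_k\subseteq(0,s_1)$ is an interval with infimum zero, then $I_{k+1}$ is an interval of positive numbers with infimum zero. It cannot contain the fixed point $s_1$, so it also lies in $(0,s_1)$. Thus all orbits remain in a region where $G(s)>s$, which contradicts their convergence to zero. ∎

In particular, the procedure does not converge locally on Problem 1 for $\Psi(s)=\ln s$, one of the two examples in [1].

## 3. A lower bound for arbitrary feedback functions

If $p$ is constant near zero and exceeds $1/2$, the factors on Problems 1 and 2 are $|1-1/p|$ and $p/(1+p)$. Their maximum is smallest at $p=1/\sqrt2$, where it equals $\sqrt2-1$. For general $\Psi$, however, these two problems do not give this bound.

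**Example.** Let $1/p$ be piecewise linear on $[3/8,1]$, with values $1,\ 5/3,\ 1$ at $3/8,\ 1/2,\ 1$, and extend it to $(0,1]$ by $p(3s/8)=p(s)$. Recover $\Psi$ on $(0,1]$ from $p$ and $h(1)=1$, and continue it to a feedback function.

Direct calculation gives $G(s)\le3/8$ for $s\le1$, and $q(s)s\le3/16$ for $s\le1/2$. By self-similarity, the factors on both problems are at most $3/8<\sqrt2-1$.

We will show that every such oscillation of $p$ makes the procedure fail on another problem. The construction pairs a variable with a multiplier so that their effects on all other variables cancel.

**Problem 3.** Fix $\nu,c>0$, real $a,b$, $\kappa\in\{0,1\}$ and a positive integer $l$. The variables $X_1,\dots,X_l,Y_1,\dots,Y_l,u,v$ are non-negative. Put

$$g=\frac1l\Big(\sum_{i=1}^l(aX_i+bY_i)+u-2\omega\Big).$$

*Maximize*

$$-\sum_{i=1}^l\Big(\frac{X_i^2}2+\frac{Y_i^2}{2c}+\kappa Y_i\Big)-\frac{(u-2\omega)^2}2-\nu v^2-vg$$

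*under the condition $\nu v+g\ge0$.*

We always choose $l$ last, and so large that $(a^2+cb^2)/l+1/l^2<2\nu$. The objective is then strongly concave. At the KKT point, $u=2\omega$ and all other coordinates, including the multiplier $\lambda$, are zero. The constraint involves $u$, so the active gradients are independent and the problem is regular.

**Lemma 3.1.** *Let $p>1/2$ on $(0,s_0]$ and let $\tau$ be small. While the iterates for Problem 3 are defined, they have the form $X_i=x_k$, $Y_i=y_k$, $u=u_k$, $v=\lambda=v_k$, with the following properties.*

*1) The sequences $x_k,y_k,u_k$ are those of the scalar procedures for $T=x$, $T=\kappa+y/c$ and $T=u-2\omega$. With $\varepsilon_k=|u_k-2\omega|/x_k$, we have $\sum_k\varepsilon_k\to0$ as $\tau\to0$.*

*2) Let $g_k=ax_k+by_k+(u_k-2\omega)/l$, and let $\hat g_{k+1}$ be the next value of $g$ before any absolute values are taken. Then $\nu v_0+g_0+\tau\Psi(v_0)=0$. For $|v_k|\le s_0$,*

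$$\delta_k\,\Delta v=-\sigma(v_k)(\nu v_k+\hat g_{k+1}),\qquad\delta_k=g_k+\nu v_k+\nu\sigma(v_k),\tag{3.1}$$

$$|\delta_k-g_k|\le3\nu|v_k|,\tag{3.2}$$

*and the step is undefined if $\delta_k=0$.*

**Proof.** The components of $T$ are

$$X_i+\frac{a(v-\lambda)}l,\qquad\kappa+\frac{Y_i}c+\frac{b(v-\lambda)}l,\qquad u-2\omega+\frac{v-\lambda}l,\qquad2\nu v-\nu\lambda+g,\qquad\nu v+g.$$

Let $V$ be the subspace on which all $X_i$ are equal, all $Y_i$ are equal, and $v=\lambda$. Then $T$ maps $V$ into $V$ and reduces there to the triangular map

$$(x,y,u,v)\mapsto(x,\ \kappa+y/c,\ u-2\omega,\ \nu v+g).$$

The reduced system (2.1) can be solved one equation at a time, so the trajectory lies in $V$. At a point of $V$ the matrix of the step preserves $V$. If this matrix is invertible, so is its restriction to $V$, and the step is that of the reduced map.

Equation (3.1) is (2.3) for the last coordinate, and $\delta_k$ is a diagonal entry of the triangular restricted matrix. Inequality (3.2) follows from $|\sigma(s)|\le2|s|$.

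Finally, $u_0-2\omega=O(\tau)=o(x_0)$. Equation (2.2) gives $u_{k+1}-2\omega=O((u_k-2\omega)^2)$, while $x_{k+1}>x_k/3$. This proves the assertion about $\varepsilon_k$. ∎

**Lemma 3.2.** *If $\rho(\Psi)<\infty$, then for every $K>1$ the oscillation of $q$ on $[s/K,s]$ tends to zero as $s\to+0$.*

**Proof.** By Lemma 2.1, $1/3<q<1$ near zero. We first prove that

$$q(t(c\tau))-q(t(\tau))\to0\quad(\tau\to+0)\qquad\forall c>1.\tag{3.3}$$

1) Suppose that (3.3) fails for some $c$. Take Problem 3 with this $c$ and $\kappa=0$. Then

$$x_0=t(\tau),\qquad y_0=t(c\tau),\qquad x_1=q(x_0)x_0,\qquad y_1=q(y_0)y_0,$$

and $1\le y_0/x_0\le c$ by (2.4). Along some sequence $\tau_i\to0$ we therefore have $y_0/x_0\to c_0$ and $y_1/x_1\to c_1\ne c_0$.

Choose $a,b$ so that $a+bc_0=2$ and $a+bc_1=-6$. For large $i$,

$$g_0>x_0,\qquad g_1<-x_0\qquad\text{at }\tau=\tau_i.$$

For all small $\tau$ we also have $|g_0|,|g_1|\le Cx_0$, where $C=|a|+c|b|+1$. Fix $\nu$ with $3\nu(3+2C)<1/6$.

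2) The first step is tangent to the trajectory, and $x_1,y_1,u_1>0$. Hence $\hat g_1=g_1=g_0-\tau\,dg_0/d\tau$. With (2.4) this gives

$$\frac{d}{d\ln\tau}\,\frac{g_0}{x_0}=q(x_0)\frac{g_0}{x_0}-\frac{g_1}{x_0}.$$

Increase $\tau$ from $\tau_i$. As long as $g_1\le x_0/6$, the ratio $g_0/x_0$ stays above $1$ and this derivative is at least $1/6$. The ratio cannot exceed $C$. So there is $\tau_i'\in(\tau_i,e^{6C}\tau_i]$ such that $g_1=x_0/6$ at $\tau_i'$ and $g_0>x_0$ on $[\tau_i,\tau_i']$.

3) On this interval,

$$\tau\Psi(v_0)=-\nu v_0-g_0<-x_0=\tau\Psi(x_0).$$

Thus $0<v_0<x_0$ and $\delta_0>x_0$. By (3.1), $|v_1|\le(3+2C)x_0$. By (3.2), $|\delta_1-g_1|<x_0/6$.

The continuous function $\delta_1$ is therefore negative at $\tau_i$ and positive at $\tau_i'$. At its zero the second step is undefined. These zeros tend to $0$ and all belong to one fixed regular problem, contrary to $\rho(\Psi)<\infty$. This proves (3.3).

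4) We use the uniform convergence theorem [11, Theorem 1.2.1]: if $\varphi$ is measurable and $\varphi(r+d)-\varphi(r)\to0$ as $r\to\infty$ for each $d$, then the convergence is uniform on bounded sets of $d$. It shows that (3.3) is uniform for bounded $c\ge1$.

Suppose that $q$ oscillates by at least $2\varepsilon$ on $[s/K,s]$ for arbitrarily small $s$. Move from a minimum point towards a maximum point until $q$ has first risen by $\varepsilon$. On this subinterval $1-q\ge\varepsilon$. By (2.4), the corresponding values of $\ln\tau$ differ by at most $\varepsilon^{-1}\ln K$. This contradicts the uniform form of (3.3). ∎

The exponent may still drift slowly, favouring Problem 1 at some scales and Problem 2 at others. We handle this by averaging. Put $r=\ln(1/s)$. A step in Problem $i$ increases $r$ by $\ell_i(r)$, where

$$\ell_1=-\ln|2-1/q|\in(0,+\infty],\qquad\ell_2=-\ln q\in(0,\ln3).$$

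Define

$$\varphi_i=\min(1/\ell_i,\,10),\qquad\Phi_i(r)=\frac1r\int_{\ln(1/s_0)}^r\varphi_i.$$

**Lemma 3.3.** *Let $\rho(\Psi)<\infty$ and $\mu>0$.*

*1) If the factor on Problem 2 is less than $e^{-\mu}$, then $\limsup_{r\to\infty}\Phi_2(r)\le1/\mu$.*

*2) If the factor on Problem 1 is less than $e^{-\mu}$, then $\liminf_{r\to\infty}\Phi_1(r)\le1/\mu$.*

**Proof.** Each $\varphi_i$ is a continuous function of $q\in[1/3,1]$. By Lemma 3.2, its oscillation on $r$-intervals of any fixed length tends to zero. Decreasing $s_0$ does not affect the limits. We may therefore assume that every orbit of the relevant problem from $(0,s_0]$ satisfies $r_k\ge\mu k$ for large $k$.

1) In Problem 2 the steps are bounded, so

$$\int_{r_k}^{r_{k+1}}\varphi_2\le\ell_2(r_k)\big(\varphi_2(r_k)+o(1)\big)\le1+o(1).$$

Summation proves the first assertion.

2) In Problem 1 a step may be very long, so we select a slow orbit. If $G$ vanishes near zero, then $\varphi_1$ is eventually zero and there is nothing to prove. Otherwise set $G(0)=0$ and $\hat G(s)=\max_{[0,s]}G$. Then $0<\hat G(s)<s$ for $0<s\le s_0$. Let $S\subseteq[0,s_0]$ be the closed set on which $G=\hat G$.

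For $0<y\le\hat G(s_0)$, the least solution of $G(s)=y$ belongs to $S$ and exceeds $y$. Since $G$ has no positive fixed point, repeatedly taking least preimages reaches $(\hat G(s_0),s_0]$ after finitely many steps. If this takes $k$ steps, then $y\ge\hat G^{k+1}(s_0)>0$, where the superscript denotes iteration. Hence $k\to\infty$ as $y\to0$.

By compactness, some point of $[\hat G(s_0),s_0]$ has its whole forward orbit in $S$. This orbit is positive and satisfies $r+\ell_1(r)\ge r_{k+1}$ for all $r\ge r_k$. Consequently,

$$\varphi_1(r)\le\frac1{r_{k+1}-r}\qquad(r_k\le r<r_{k+1}).$$

Fix $W>0$ and put $r'=\max(r_k,r_{k+1}-W)$. Use this bound on $[r_k,r']$, and compare $\varphi_1$ with $\varphi_1(r')$ on $[r',r_{k+1}]$. We obtain

$$\int_{r_k}^{r_{k+1}}\varphi_1\le\frac{r_{k+1}-r_k}W+1+o(1).$$

Thus $\limsup_k\Phi_1(r_k)\le1/W+1/\mu$. Let $W\to\infty$. ∎

**Theorem 3.1.** *Let $\Psi$ satisfy 1° and 2°.*

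*1) $\rho(\Psi)\ge\sqrt2-1$.*

*2) If the factor on Problem 1 is zero, then $\rho(\Psi)\ge1/2$.*

**Proof.** 1) Put $\mu_*=\ln(1+\sqrt2)$ and $\theta=(\sqrt2-1)^2$. We claim that, for $p>1/2$,

$$\theta\varphi_1+\varphi_2\ge\frac{1+\theta}{\mu_*}.\tag{3.4}$$

The right side is less than $1.33$. If either $\varphi_i$ equals $10$, the left side exceeds $1.7$. If $p\ge1$, it is at least $1/\ln2>1.44$. In the remaining case put $y=1/p-1\in(0,1)$. The left side is then

$$H(y)=\frac\theta{\ln(1/y)}+\frac1{\ln(2+y)}.$$

For $y\le0.1$ we have $H\ge1/\ln2.1>1.34$. For $0.1\le y\le e^{-2}$ we have $H\ge\theta/\ln10+1/\ln(2+e^{-2})>1.39$. On $[e^{-2},1)$ the derivative $H'$ has the sign of

$$\theta(2+y)\ln^2(2+y)-y\ln^2y.$$

This expression increases there and vanishes at $y=\sqrt2-1$, where $H=(1+\theta)/\mu_*$. This proves (3.4).

If $\rho(\Psi)<e^{-\mu}$ for some $\mu>\mu_*$, Lemma 3.3 gives $\liminf(\theta\Phi_1+\Phi_2)\le(1+\theta)/\mu$. This contradicts (3.4).

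2) Suppose that $\rho(\Psi)<e^{-\mu}$ with $\mu>\ln2$. Lemma 3.3 gives $\liminf\Phi_1=0$ and $\limsup\Phi_2\le1/\mu$. As a function of $q\in[1/3,1]$, $\varphi_1$ vanishes only at $1/2$, where $\varphi_2=1/\ln2$. So for every $\varepsilon>0$ there is $C$ with $C\varphi_1+\varphi_2\ge1/\ln2-\varepsilon$. Averaging gives $1/\mu\ge1/\ln2$, a contradiction. ∎

## 4. Properties of feedback functions with a monotone exponent

In this section $p$ is monotone near zero and has a finite limit $p_0$ there. When $p>1/2$ near zero, we fix $s_0$ and $P\ge2$ with $1/2<p\le P$ on $(0,s_0]$. Then

$$C^{1/2}\le\frac{h(Cs)}{h(s)}\le C^P\qquad(C\ge1,\ Cs\le s_0).\tag{4.1}$$

Let $t_0=t(\tau)$ and $t_{k+1}=q(t_k)t_k$. Since $q\le P/(1+P)$, each point lies in boundedly many of the intervals $[t_k/C,Ct_k]$. Monotonicity of $p$ therefore gives, for every fixed $C>1$,

$$\sum_k\Big(t_k+\operatorname*{osc}_{[t_k/C,\,Ct_k]}p\Big)\to0\qquad(\tau\to+0).\tag{4.2}$$

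The function $\Psi_*$ in (1.2) belongs to this class. Write it as $s-\chi(s)$. Since $\chi$ decreases from $+\infty$ to $0$, conditions 1° and 2° hold. Its exponent is

$$p(s)=\frac{1}{1-s/\chi(s)}\left(\frac1{\sqrt2}+\frac2{(1+s)\ln(1+1/s)}+\frac s{\chi(s)}\right)=\frac1{\sqrt2}+\frac{2+o(1)}{\ln(1/s)}.\tag{4.3}$$

This increases on $(0,\omega)$, because $s/\chi(s)$ increases and $(1+s)\ln(1+1/s)$ decreases.

For a regular problem put $M=T'(z^*)$ and

$$B=\{j:z_j^*>0\},\qquad N=\{j:T_j(z^*)>0\},\qquad D=\{j:z_j^*=T_j(z^*)=0\}.$$

Then, with an empty determinant equal to $1$,

$$\det M_{II}>0\qquad\text{whenever }B\subseteq I\subseteq B\cup D.\tag{4.4}$$

Indeed, the $x$-part of a null vector of $M_{II}$, extended by zeros, lies in the subspace of the second-order condition, and the Hessian form vanishes on it. It is therefore zero. The $\lambda$-part then vanishes by linear independence. The determinant is positive because $M+M^{\mathrm T}$ is positive semidefinite.

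**Lemma 4.1.** *Let $p_0>1/2$. For each regular problem there is $K\ge1$ such that, for small $\tau$, the point $z=\bar z(\tau)$ and the number $t=t(\tau)$ satisfy*

$$\|z-z^*\|\le Kt,\qquad z_j,\,T_j(z)\ge t/K\quad(j\in D),\qquad\|z_N\|+\|T_B(z)\|\le Kt^{1+1/P}.$$

**Proof.** 1) Near $z^*$, the vector $\min(z,T(z))$ equals $(T_I(z),z_{I^c})$ for some $I$ as in (4.4). Each of these finitely many maps vanishes at $z^*$ and has an invertible derivative there. Hence, near $z^*$,

$$\|z-z^*\|\le C\|\min(z,T(z))\|.\tag{4.5}$$

In particular, $z^*$ is an isolated KKT point.

2) For every $y>0$, monotonicity gives

$$\langle T(y)+\tau\Psi(y),\bar z(\tau)-y\rangle\le0,\qquad\langle T(y),z^*-y\rangle\le0.$$

Suppose that $\|\bar z(\tau)-z^*\|\ge\varepsilon$ along a sequence $\tau\to0$. The points of the segments $[z^*,\bar z(\tau)]$ at distance $\varepsilon$ from $z^*$ have a limit point $\tilde z\ge0$. It satisfies $\langle T(y),\tilde z-y\rangle\le0$ for all $y>0$.

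Replace $y$ by $\tilde z+s(y-\tilde z)$, divide by $s$, and let $s\to+0$. This gives $\langle T(\tilde z),y-\tilde z\rangle\ge0$, so $\tilde z$ is a KKT point. For small $\varepsilon$ this is impossible. Thus $\bar z(\tau)\to z^*$.

3) By (2.1) and (4.1), $T_B=O(\tau)=O(t^{3/2})$. For $j\notin B$,

$$T_j\,h(z_j)=t\,h(t),\tag{4.6}$$

so $0<\min(z_j,T_j)\le t$. Now (4.5) gives $\|z-z^*\|=O(t)$.

For $j\in D$, both $z_j$ and $T_j$ are $O(t)$, and (4.6) and (4.1) give the two lower bounds. For $j\in N$ they give $(z_j/t)^P\le h(z_j)/h(t)=O(t)$. ∎

The next proof follows a pattern used for Newton's method at singular points [7]: the changes in the direction of the error are shown to be summable. The additional issue here is that the coordinates in $N$ may converge almost as slowly as those in $D$.

**Theorem 4.1.** *Let $p$ be monotone near zero with limit $p_0\in(1/\sqrt2,\infty)$, or let $\Psi=\Psi_*$. Then the procedure converges locally on every regular problem, and*

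$$\rho(\Psi)=\frac{p_0}{1+p_0}.$$

*In particular, $\rho(\Psi_*)=\sqrt2-1$.*

**Proof.** Put

$$e^k=\frac{z^k-z^*}{t_k},\qquad\xi_k=\|z^k_N\|,\qquad\eta_k=\|T_B(z^k)\|,$$

and let $\pi_k$ be the oscillation of $p$ on $[t_k/(2K),2Kt_k]$. We prove by induction that

$$\|e^k\|\le2K,\qquad z^k_j,\ T_j(z^k)\ge\frac{t_k}{2K}\quad(j\in D),\tag{4.7}$$

and that no step makes a coordinate in $J=B\cup D$ negative. Lemma 4.1 starts the induction. All constants below are independent of $k$ and of small $\tau$.

1) Assume (4.7) at step $k$. For $j\in J$ use (2.2), and denote its diagonal coefficient by $d_j=p(z_j)T_j/z_j$. Then $d_j=O(t_k)$ on $B$, and $0\le d_j=O(1)$ on $D$. For $j\in N$ divide (2.3) by $T_j$:

$$\Delta_j+\frac{\sigma(z_j)}{T_j}\nabla T_j\cdot\Delta=-\sigma(z_j).\tag{4.8}$$

Up to $O(t_k)$, the matrix of this system is block triangular, with diagonal blocks $M_{JJ}+\operatorname{diag}(0_B,d_D)$ and the identity. Expanding in the $d_j$ and using (4.4), we see that the determinant of the first block is at least $\det M_{JJ}>0$. The entries are bounded, so the system has a uniformly bounded inverse. The step is therefore defined, and $\Delta=O(t_k)$.

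2) Substitute the trial step $-(z^k-z^*)/(1+p(t_k))$ into this system. Since $T'(z^k)(z^k-z^*)=T(z^k)-T(z^*)+O(t_k^2)$, the residuals are

- $O(\eta_k+t_k^2)$ in the rows of $B$;
- $T_j\,\dfrac{p(t_k)-p(z_j)}{1+p(t_k)}+O(t_k^2)=O(t_k\pi_k+t_k^2)$ in the rows of $D$;
- $O(\xi_k)$ in the rows of $N$.

Hence

$$\frac{z^k+\Delta-z^*}{t_{k+1}}=e^k+O\Big(\frac{\xi_k+\eta_k}{t_k}+t_k+\pi_k\Big).\tag{4.9}$$

Equation (4.8) also gives

$$\xi_{k+1}\le\Big(\sup_{0<s\le2Kt_k}|1-1/p(s)|+O(t_k)\Big)\xi_k.\tag{4.10}$$

For $j\in B$ we have $T_j(z^k+\Delta)=-d_j\Delta_j+O(t_k^2)=O(t_k^2)$. If the coordinates in $J$ stay positive, taking absolute values moves the point by $O(\xi_k)$. In that case, under either convention, (4.9) holds with $e^{k+1}$ on the left, and

$$\eta_{k+1}=O(t_k^2+\xi_k).\tag{4.11}$$

3) We bound $\sum\xi_k/t_k$ over the steps covered by the induction. The inequality $|1-1/p_0|<p_0/(1+p_0)$ is equivalent to $p_0>1/\sqrt2$. In this case (4.10) makes $\xi_k/t_k$ decrease geometrically, and the sum is $O(t_0^{1/P})$.

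For $\Psi_*$ we have $|1-1/p|<\sqrt2-1$ near zero. With $r_k=\ln(1/t_k)$, formula (4.3) gives

$$\ln\frac{q(t_k)}{\sqrt2-1}=\frac{2+o(1)}{p_0(1+p_0)\,r_k},\qquad\frac2{p_0(1+p_0)}>1.6.$$

Also $r_k\le r_0+k$, because $q>\sqrt2-1>1/e$. For small $\tau$, (4.10) therefore yields

$$\frac{\xi_{k+1}}{t_{k+1}}\le\frac{\xi_k}{t_k}\exp\Big(-\frac{3}{2(r_0+k)}\Big),\qquad\text{so}\qquad\frac{\xi_k}{t_k}\le\frac{\xi_0}{t_0}\Big(1+\frac k{r_0}\Big)^{-3/2}.$$

The sum is $O(t_0^{1/P}\ln(1/t_0))$.

4) By part 3), Lemma 4.1, (4.2) and (4.11), the errors in (4.9) have a sum that tends to zero with $\tau$, uniformly in the number of steps. Thus the left side of (4.9) is uniformly close to $e^0$. The coordinates in $J$ consequently stay positive, and $e^{k+1}$ is close to $e^0$. For $j\in D$ we have $T_j(z^i)/t_i=(Me^i)_j+O(t_i)$ at $i=0$ and at $i=k+1$. Hence (4.7) holds at $k+1$.

We conclude that $\|z^k-z^*\|\le2Kt_k$ for all $k$, where $t_k^{1/k}\to p_0/(1+p_0)$. Problem 2 attains this factor. ∎

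Theorems 3.1 and 4.1 prove (1.2). We next show that below the exponent $1/\sqrt2$ the procedure is no longer locally convergent on the class.

**Theorem 4.2.** *If $p$ is monotone near zero with limit $p_0<1/\sqrt2$, then $\rho(\Psi)=+\infty$.*

**Proof.** Suppose otherwise. By Lemma 2.1, $p>1/2$ near zero. Take Problem 3 with $\kappa=c=a=1$ and $b=-1$. The number $\nu\le0.1$ will be fixed below.

1) Put $\zeta_i=|y_i|/x_i$. From $(1+y_0)h(y_0)=x_0h(x_0)$ and (4.1), we get $\zeta_0\to0$ as $\tau\to0$. A step multiplies $x_i$ by $q(x_i)$. Before absolute values are taken, it multiplies $y_i$ by the negative number $1-1/p(y_i)+O(|y_i|)$.

The modulus of the ratio of the second multiplier to the first tends to $\Lambda=p_0^{-2}-1\in(1,3]$. Fix $\beta\in(1,\sqrt\Lambda)$. For small $\tau$, as long as $\zeta_i\le2$,

$$\beta^2\le\zeta_{i+1}/\zeta_i\le4,$$

and $y_i>0$ for even $i$.

Given any small $\bar\tau$, choose an even $k$ such that $\max_{i\le k}\zeta_i>\beta$ at $\bar\tau$. For this fixed $k$ the maximum tends to zero with $\tau$. Let $\tau'<\bar\tau$ be the first value at which it reaches $\beta$. Then $\zeta_k(\tau')=\beta$ and

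$$\zeta_i\le\beta^{1-2(k-i)}\qquad(i\le k,\ \tau\le\tau').\tag{4.12}$$

Put $\gamma=(1-1/\beta)/3$. By Lemma 3.1, for small $\bar\tau$,

$$g_i\ge2\gamma x_i\quad(i<k,\ \tau\le\tau'),\qquad g_k\le-2\gamma x_k\ \text{ at }\tau',\qquad\lim_{\tau\to0}g_k/x_k=1.\tag{4.13}$$

2) We bound $\vartheta_i=v_i/x_i$ for $i\le k$ and $\tau\le\tau'$. The equation $(\nu v_0+g_0)h(v_0)=x_0h(x_0)$, the limit $g_0/x_0\to1$ and (4.1) give $1/2\le\vartheta_0\le2$.

If $i<k$ and $3\nu|\vartheta_i|\le\gamma$, then $\delta_i\ge\gamma x_i$. For $v_i\ne0$, equation (3.1) becomes

$$\frac{\Delta v}{v_i}=-\frac{\nu\vartheta_i+\hat g_{i+1}/x_i}{(1+p(v_i))\big(\nu\vartheta_i+q(v_i)g_i/x_i\big)},$$

and the denominator, which equals $p(v_i)\delta_i/x_i$, is at least $\gamma/2$. Here $g_i/x_i=1+O(\zeta_i+\varepsilon_i)$ and $\hat g_{i+1}/x_i=q(x_i)+O(\zeta_i+\varepsilon_i)$. Therefore

$$|\vartheta_{i+1}|=|\vartheta_i|\Big(1+O\big(\zeta_i+\varepsilon_i+|p(v_i)-p(x_i)|\big)\Big),\tag{4.14}$$

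with a constant independent of $\nu$, $l$ and $k$. If $v_i=0$, then $v_{i+1}=0$.

By (4.12), we can make $\sum_{i<k-i_0}\zeta_i$ as small as we wish with an $i_0$ independent of $\nu$, $l$ and $k$. While $1/4\le|\vartheta_i|\le4$, the other errors in (4.14) have a sum that tends to zero with $\bar\tau$, by Lemma 3.1 and (4.2). Induction thus keeps $|\vartheta_i|$ in $[1/4,4]$ for $i\le k-i_0$. Each of the remaining steps, at most $i_0$ in number, multiplies it by a bounded factor.

Consequently there is $C$, depending only on $\Psi$ and $\beta$, such that $|\vartheta_i|\le C$ for all $i\le k$, provided that $3\nu C\le\gamma$ and $\bar\tau$ is small. Fix such a $\nu$, and then $l$.

3) By (3.2), $|\delta_k-g_k|\le\gamma x_k$ on $(0,\tau']$. The function $\delta_k$ is continuous there and changes sign by (4.13). So a step is undefined for some $\tau<\bar\tau$. The problem is fixed and $\bar\tau$ is arbitrarily small, which contradicts local convergence. ∎

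## 5. A note about the choice of the feedback function

The function $(s-1/s)/2$ used in [1] has $p(s)=(1+s^2)/(1-s^2)$. Its factor on Problem 1 is zero, and its worst factor is $1/2$ by Theorem 4.1. By Theorem 3.1, it is optimal among the functions with factor zero on Problem 1. Giving up that property allows the worst factor to fall to $\sqrt2-1$ and no further. Asymptotically this saves about 21% of the steps in the worst case.

The lower bound concerns the full extrapolation step and the product form $\tau\Psi(s)$ used in Sections 3 and 4 of [1]. It does not restrict methods that change the step, such as those of [8, 10]. The failures in Lemma 3.2 and Theorem 4.2 are established for a sequence of starting parameters tending to zero, and we make no claim about almost every $\tau$. At the boundary value $p_0=1/\sqrt2$ we have proved convergence for $\Psi_*$, but have not decided whether its logarithmic factor can be omitted.

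## References

[1] Umnov A.E., Umnov E.A. Feedback Functions in Problems of Nonlinear Programming // SCIREA Journal of Mathematics, 2022, Vol. 7, No. 5. doi:10.54647/mathematics11348.

[2] Umnov A.E., Umnov E.A. Using Feedback Functions in Linear Programming Problems // Computational Mathematics and Mathematical Physics, 2019, Vol. 59, No. 10, pp. 1626–1638.

[3] Fiacco A.V., McCormick G.P. Extensions of SUMT for Nonlinear Programming: Equality Constraints and Extrapolation // Management Science, 1966, Vol. 12, No. 11, pp. 816–828.

[4] Umnov A.E. Multi-step linear extrapolation in the penalty function method // Computational Mathematics and Mathematical Physics, 1974, Vol. 14, No. 6, pp. 1451–1463 (in Russian).

[5] Monteiro R.D.C., Wright S.J. Local convergence of interior-point algorithms for degenerate monotone LCP // Computational Optimization and Applications, 1994, Vol. 3, pp. 131–155.

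[6] El-Bakry A.S., Tapia R.A., Zhang Y. On the convergence rate of Newton interior-point methods in the absence of strict complementarity // Computational Optimization and Applications, 1996, Vol. 6, pp. 157–167.

[7] Griewank A. Starlike domains of convergence for Newton's method at singularities // Numerische Mathematik, 1980, Vol. 35, pp. 95–111.

[8] Oberlin C., Wright S.J. An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems // Mathematical Programming, 2009, Vol. 117, pp. 355–386.

[9] Fischer A., Izmailov A.F., Jelitte M. Behavior of Newton-type methods near critical solutions of nonlinear equations with semismooth derivatives. Preprint, Optimization Online, 2023.

[10] Sturm J.F. Superlinear Convergence of an Algorithm for Monotone Linear Complementarity Problems, When No Strictly Complementary Solution Exists // Mathematics of Operations Research, 1999, Vol. 24, No. 1, pp. 72–94.

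[11] Bingham N.H., Goldie C.M., Teugels J.L. Regular Variation. Cambridge University Press, 1987.
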